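# Lower Bounds for Preconditioned Thresholding Algorithms in Sparse Deblurring

Claude

*Autonomous unpublished manuscript*

**Abstract**

Iterated Tikhonov thresholding preconditions the data term of $\ell_1$ regularization by $(KK^*+\alpha I)^{-1}$. We ask how much another preconditioner could gain when a $k$-sparse vector in $\mathbb R^M$ is observed in Gaussian white noise of variance $\sigma^2$. Suppose that $K$ has singular values in $[1/\kappa,1]$ and restricted eigenvalue at least $\gamma$, and put $\Lambda=\min\{\kappa,1/\gamma\}$. For $k\ge2$, $\Lambda\geq 4$ and $M$ polynomially large in $k\Lambda$, we construct such a $K$ on which every positive definite quadratic data term, combined with every separable convex penalty, has worst-case mean square error at least $c\Lambda^2\sigma^2k\log M$. Both may depend on everything except the data. The bound is sharp, because one of the endpoints $\alpha=0$ and $\alpha=\infty$ always attains it. Exhaustive search is better by a factor of order $\Lambda$. A second constructed example shows that much can still be gained on individual problems. There the stationary and geometric nonstationary algorithms of Huang, Donatelli and Chan, with all parameters and the stopping index chosen by an oracle, lose a factor of at least $c\kappa^{2/3}/\log^2\kappa$ to an iteration that contains no $\alpha$.

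## 1 Introduction

Let $f\in\mathbb R^M$ have at most $k$ nonzero entries, and suppose that it is to be restored from

$$g=Kf+e,\qquad e\sim N(0,\sigma^2I),\tag{1}$$

where $K\in\mathbb R^{N\times M}$, $N\le M$, and $\|K\|\le1$. In deblurring one takes $K=AD^T$, with a blur $A$ and a synthesis operator $D^T$. When $D$ is orthogonal, the Euclidean error in $f$ determines the PSNR of the restored image.

Write $\mathbf S_\mu$ for soft thresholding at level $\mu$. The iterative soft thresholding algorithm (ISTA) of [7] minimizes $\frac12\|Kx-g\|^2+\mu\|x\|_1$. Huang, Donatelli and Chan [9] preconditioned it and obtained the nonstationary iterated Tikhonov thresholding algorithm (NITTA),

$$f^n=\mathbf S_\mu\big(f^{n-1}+K^*(KK^*+\alpha_nI)^{-1}(g-Kf^{n-1})\big).\tag{2}$$

They also introduced a nonstationary form (NMLBA) of the modified linearized Bregman algorithm of [5],

$$z^n=z^{n-1}+K^*(KK^*+\alpha_nI)^{-1}(g-Kf^{n-1}),\qquad f^n=\mathbf S_\mu(z^n).\tag{3}$$

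Both are started from zero and run with positive parameters

$$\alpha_n=\alpha_0q^{n-1}+\bar\alpha,\qquad \alpha_0,\bar\alpha\ge0,\quad 0<q<1.\tag{4}$$

The case $\alpha_0=0$ gives the stationary methods ITTA and MLBA. In the experiments of [9], the sequence (4) performs almost as well as the best constant $\alpha$. Convergence and regularization results for related preconditioners were later obtained in [3, 6, 11].

In (2) the preconditioner changes the limit as well as the speed. By [9, Theorems 4 and 7], the limit of ITTA, and that of a convergent NITTA sequence with $\bar\alpha>0$, minimizes

$$\Phi(x)=\tfrac12\|Kx-g\|_P^2+\sum_{j=1}^M\varphi_j(x_j),\qquad \|z\|_P^2=\langle z,Pz\rangle,\tag{5}$$

with $P=(KK^*+\bar\alpha I)^{-1}$ and $\varphi_j=\mu|\cdot|$. One may therefore hope for better restorations from a better $P$, perhaps together with coordinate-dependent thresholds or other shrinkage functions.

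Our main result determines what all these choices can achieve in the worst case. Let $K$ range over the matrices with singular values in $[1/\kappa,1]$ and restricted eigenvalue at least $\gamma$, and let $\Lambda=\min\{\kappa,1/\gamma\}\ge4$. For $k\ge2$ and large even $M\ge(k\Lambda)^6$, we prove that the minimizer $\hat f$ of (5) satisfies

$$\sup_K\ \inf_{P,\,\varphi_1,\dots,\varphi_M}\ \sup_f\ \mathbb E\|\hat f-f\|^2\ \asymp\ \Lambda^2\sigma^2k\log M.\tag{6}$$

The infimum is over all symmetric positive definite $P$ and all convex $\varphi_j:\mathbb R\to\mathbb R$. We do not require $P$ to commute with $KK^*$, and we impose no bound on its condition number or on the relative sizes of the penalties. The upper bound in (6) is known. The lower bound is the contribution of this paper.

The closest earlier result is due to Zhang, Wainwright and Jordan [18]. For $P=I$ they prove a lower bound of order $\sigma^2k/\gamma$ on the prediction error $\|K(\hat f-f)\|^2$, and they point out that it lacks the factor $\log M$. Their penalties are separable, even and monotone in $|x_j|$. They also cover local minima of nonconvex penalties and a data-dependent penalty weight, which (6) does not. Bellec [1] gives lower bounds for the $\ell_1$ penalty on any given matrix, again with $P=I$.

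The restriction to $P=I$ matters. Pathak and Ma [14] exhibit diagonal matrices on which the ISTA functional is far from optimal while $P=(KK^*)^{-1}$ is optimal. Preconditioning can also improve support recovery [10, 17]. The lower bounds of [12] concern a different operation, a change of basis in the penalty, and count the noiseless samples needed for exact recovery. We know of no earlier bound above the minimax rate that allows an arbitrary $P$, even for the $\ell_1$ penalty.

Our second result concerns the iterates (2) and (3) themselves, with parameters that may depend on both $f$ and $e$. It shows that the best constant $\alpha$, which is the benchmark in [9], can be beaten by a power of $\kappa$.

Section 2 recalls the upper bounds. Section 3 proves (6). Section 4 treats the nonstationary iterations, and Section 5 states what remains open. Throughout, $L=\log M$, $\delta_j$ is the $j$th coordinate vector, and $c$, $C$, $M_0$ are positive absolute constants, which we do not optimize.

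## 2 The Two Endpoints of Iterated Tikhonov Thresholding

For $1\le\kappa\le\infty$ and $0<\gamma\le1$, let $\mathcal K(\kappa,\gamma)$ be the set of matrices $K$ such that $\|h\|/\kappa\le\|Kh\|\le\|h\|$ for all $h$, and

$$\|Kh\|^2\ge\gamma\|h\|^2\quad\text{whenever}\quad\|h\|_1\le8\sqrt k\,\|h\|.\tag{7}$$

This is a restricted eigenvalue condition of the type used in [2, 4]. The *risk* of a measurable map $g\mapsto\hat f(g)$ is

$$\mathcal R(\hat f)=\sup_{f\ k\text{-sparse}}\mathbb E\|\hat f(Kf+e)-f\|^2.$$

As $\alpha\to\infty$, with $\mu$ rescaled, the ITTA functional becomes that of ISTA. For $\alpha=0$ and invertible $K$, its minimizer is $\mathbf S_\mu(K^{-1}g)$. The following bounds for these two endpoints are known up to constants. We include a proof in our normalization.

**Theorem 1 (cf. [2, 4, 14])** *Let $K\in\mathcal K(\kappa,\gamma)$, $M\ge2$ and $\mu=8\sigma\sqrt L$. A minimizer of the ISTA functional has risk at most $C\gamma^{-2}\sigma^2kL$. If $\kappa<\infty$, then $\mathbf S_{\kappa\mu}(K^{-1}g)$ has risk at most $C\kappa^2\sigma^2kL$.*

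**Proof:** Put $h=\hat f-f$. Every $p\in\mu\,\partial\|\hat f\|_1$ satisfies

$$-\langle p,h\rangle\le\mu(\|f\|_1-\|\hat f\|_1)\le2\mu\sqrt k\,\|h\|-\mu\|h\|_1.\tag{8}$$

Let $\chi=0$ if $\|K^*e\|_\infty\le\mu/2$, and $\chi=\|e\|$ otherwise. Then $\langle e,Kh\rangle\le\frac\mu2\|h\|_1+\chi\|Kh\|$. The optimality condition $K^*Kh=K^*e-p$ and (8) give

$$\|Kh\|^2+\mu\|h\|_1\le\chi^2+4\mu\sqrt k\,\|h\|.$$

If $\chi^2\le4\mu\sqrt k\|h\|$, then (7) applies and $\|h\|\le8\mu\sqrt k/\gamma$. Otherwise $\|h\|\le\chi^2/(4\mu)$. Since $\mathbb P(\chi\ne0)\le M^{-7}$, the Cauchy–Schwarz inequality gives $\mathbb E\chi^4\le C\sigma^4$. This proves the first bound.

The argument only uses that the coordinates of $e$ and $K^*e$ are centered Gaussians of variance at most $\sigma^2$. It therefore applies to $K^{-1}g=f+K^{-1}e$, with $I$, $1$ and $\kappa\sigma$ in place of $K$, $\gamma$ and $\sigma$. □

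## 3 A Lower Bound for Every Preconditioner

As in [1, 18], we use the conflict between suppressing noise and retaining signal. To handle an arbitrary $P$, we linearize the estimator on pure noise and show that the resulting matrix has small rows. Its symmetry then forces many sparse directions to be nearly invisible to the data term.

### 3.1 The construction

Let $M=2m$ and $0<t\le1/2$. Let $H$ be an orthogonal $m\times m$ matrix whose entries have modulus at most $\sqrt{2/m}$, for instance the discrete Hartley matrix. For $1\le i\le m$, call $\{i,m+i\}$ the $i$th *pair* of coordinates, and define

$$a_i=\frac1{\sqrt2}\begin{pmatrix}H\delta_i\\H\delta_i\end{pmatrix},\qquad b_i=\frac1{\sqrt2}\begin{pmatrix}\delta_i\\-\delta_i\end{pmatrix},$$

$$\tilde a_i=\sqrt{1-t}\,a_i+\sqrt t\,b_i,\qquad \tilde b_i=-\sqrt t\,a_i+\sqrt{1-t}\,b_i.$$

Both $\{a_i,b_i\}$ and $\{\tilde a_i,\tilde b_i\}$ are orthonormal bases, and $\|a_i\|_\infty\le m^{-1/2}$. Put

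$$\Pi=\sum_i\tilde a_i\tilde a_i^*,\qquad\Pi^\perp=I-\Pi,\qquad T=t\Pi+\Pi^\perp.\tag{9}$$

**Lemma 2** *The following hold.*

*(i) $\|\Pi x\|^2\ge t\|x\|^2-m^{-1/2}\|x\|_1^2$ for all $x$.*

*(ii) $|T_{jl}|\le\sqrt{2t/m}$ if $j$ and $l$ belong to different pairs.*

*(iii) $\sum_ib_ib_i^*\le2T$ in the semidefinite order.*

**Proof:** We have

$$\Pi=(1-t)\sum_ia_ia_i^*+t\sum_ib_ib_i^*+\sqrt{t(1-t)}\sum_i(a_ib_i^*+b_ia_i^*).$$

The first two terms together are at least $tI$, and they couple only coordinates in the same pair. The entries of the third term have modulus at most $\sqrt{2t(1-t)/m}$. This gives (i), and also (ii) because $T=I-(1-t)\Pi$. For (iii), the identity $b_i=\sqrt t\,\tilde a_i+\sqrt{1-t}\,\tilde b_i$ implies $b_ib_i^*\le2t\,\tilde a_i\tilde a_i^*+2\tilde b_i\tilde b_i^*$. □

The lower bound needs only the following information about $K$.

**Assumption 1** *We have $k\ge2$, $M=2m\ge\max\{M_0,(k/t)^6\}$, $\|K\|\le1$ and $\|K\Pi^\perp\|\le t$.*

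### 3.2 Linearization on pure noise

Fix a symmetric positive definite $P$ and convex functions $\varphi_j:\mathbb R\to\mathbb R$. Let $\hat f(g)$ be a measurable choice of a minimizer of (5) for every $g$. If $K$ is injective, the minimizer exists and is unique. In this subsection $\sigma=1$. Define

$$F(g)=K\hat f(g),\qquad p(g)=K^*P(g-F(g)),$$

so that $p_j(g)\in\partial\varphi_j(\hat f_j(g))$. Define also

$$\Gamma=\mathbb E[F(e)e^*],\qquad\bar P=P(I-\Gamma).$$

**Lemma 3** *For all data $g,g'$ and every $j$,*

$$\big(p_j(g')-p_j(g)\big)\big(\hat f_j(g')-\hat f_j(g)\big)\le\tfrac14\|g'-g\|_P^2.\tag{10}$$

*Moreover, $\bar P$ is symmetric, and*

$$\|(I-\Gamma)z\|_P^2\le\langle z,\bar Pz\rangle\qquad\text{for all }z.\tag{11}$$

**Proof:** By convexity, the left side of (10) is nonnegative for each $j$. With $\Delta=F(g')-F(g)$, its sum over $j$ equals

$$\langle g'-g,P\Delta\rangle-\|\Delta\|_P^2\le\tfrac14\|g'-g\|_P^2.$$

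This proves (10). It also shows that $\|\Delta\|_P^2\le\langle g'-g,P\Delta\rangle$, so $F$ is Lipschitz.

Differentiating the Gaussian density shows that $\Gamma$ is the derivative of $z\mapsto\mathbb EF(e+z)$ at zero. Take $g=e$ and $g'=e+sz$ in the last inequality, apply Jensen's inequality, and let $s\to0$. We obtain $\|\Gamma z\|_P^2\le\langle z,P\Gamma z\rangle$, which is equivalent to (11).

Finally, the minimum value $\Psi(g)$ of (5) is convex in $g$. Using $\hat f(g)$ as a trial point gives

$$\Psi(g+z)\le\Psi(g)+\langle P(g-F(g)),z\rangle+\tfrac12\|z\|_P^2.$$

Hence $\nabla\Psi(g)=P(g-F(g))$. Thus $\bar P$ is the Hessian of $z\mapsto\mathbb E\Psi(e+z)$ at zero, and it is symmetric. □

For the rest of this subsection, suppose that Assumption 1 holds and that

$$\mathcal R(\hat f)\le\rho:=kL/t^2.\tag{12}$$

Note that $\rho\le M^{1/3}L$. Write $u=\hat f(e)$ for the output on pure noise. Bessel's inequality gives

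$$\|\Gamma\|_F^2\le\mathbb E\|Ku\|^2\le\mathbb E\|u\|^2\le\rho.\tag{13}$$

Let $\varphi_j'$ denote the right derivative, and put

$$\tau=\frac{\sqrt L}{1200\,t},\qquad w_j=\sup_{x\in\mathbb R}\big[\varphi_j'(x+\tau/2)-\varphi_j'(x-\tau/2)\big].$$

The number $w_j$ plays the role of a threshold. It equals $2\mu$ when $\varphi_j=\mu|\cdot|$.

**Lemma 4** *Each $w_j$ is finite, and*

$$|p_j(e)-\varphi_j'(0)|\le w_j(1+|u_j|/\tau).\tag{14}$$

*For all but $Ck$ indices $j$,*

$$\|\bar PK\delta_j\|\le2w_j.\tag{15}$$

**Proof:** Take $f=x\delta_j$. By (12), with positive probability both $\|\hat f-f\|\le2\sqrt\rho$ and $\|e\|\le2\sqrt N$. On this event $p=K^*P(e-K(\hat f-f))$ is bounded independently of $x$. So $\varphi_j$ has a uniformly bounded subgradient within distance $2\sqrt\rho$ of every point. By monotonicity $\varphi_j'$ is bounded, and $w_j<\infty$.

To obtain (14), move from $0$ to a point strictly beyond $u_j$ in $\lfloor|u_j|/\tau\rfloor+1$ steps of length $\tau$, going left if $u_j\le 0$. Each step changes $\varphi_j'$ by at most $w_j$.

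For all but $\rho/\tau^2=1200^2k$ indices we have $\mathbb Eu_j^2\le\tau^2$. For these, (14) bounds the $L^2$ norm of $p_j(e)-\varphi_j'(0)$ by $2w_j$. Since $\bar PK\delta_j=\mathbb E[(p_j(e)-\varphi_j'(0))\,e]$, Bessel's inequality gives (15). □

The next lemma supplies the factor $\log M$. It uses the dual Sudakov inequality of Pajor and Tomczak-Jaegermann [13, Section 3.3]: for any seminorm $\nu$ on $\mathbb R^N$, the Euclidean ball of radius $r$ can be covered by at most $2\exp(Cr^2(\mathbb E\nu(e))^2)$ balls of $\nu$-radius one. In particular, if a matrix has at most $M$ rows, each of norm at most $2$, then it maps that ball into a union of at most $2\exp(Cr^2L)$ cubes of $\ell_\infty$-radius one.

Let $y_j=KT\delta_j/(2t)$. By Assumption 1, the matrix with columns $y_j$ has norm at most one. Call an index $j$ *regular* if it satisfies (15) and

$$|\langle\bar PK\delta_j,y_j\rangle|\le32\,w_j/\sqrt L.\tag{16}$$

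**Lemma 5** *All but $\sqrt M$ indices are regular.*

**Proof:** Let $\mathcal B$ be the set of indices that satisfy (15) but not (16), and let $n=|\mathcal B|$. These indices have $w_j>0$. Let $B$ be the matrix with rows $\delta_j^*K^*P/w_j$, $j\in\mathcal B$, and let $\bar B=B(I-\Gamma)$. The rows of $\bar B$ satisfy

$$\|\bar B_j\|\le2,\qquad|\langle\bar B_j,y_j\rangle|>32/\sqrt L.$$

We show that $\bar Be$ usually lies in a small collection of cubes, and then that each cube has small probability.

(i) By (13) and the singular value decomposition, $\Gamma=\Gamma_1+\Gamma_2$, where $\operatorname{rank}\Gamma_1\le4\rho$, $\|\Gamma_2\|\le1/2$ and $\|\Gamma_2\|_F^2\le\rho$. Put $G=(I-\Gamma_2)^{-1}$. Then

$$B=\bar BG+B\Gamma_1G,\qquad G(e-Ku)=e+\eta,\qquad\eta:=G(\Gamma_2e-Ku),$$

and $\mathbb E\|\eta\|^2\le16\rho$. Let $X_j=(p_j(e)-\varphi_j'(0))/w_j$ for $j\in\mathcal B$. The vector $X$ differs from $B(e-Ku)$ by a constant vector. Therefore

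$$\bar Be=X-\bar B\eta-v,$$

where $v$ lies in a fixed subspace $V$ of dimension at most $4\rho+1$.

By Markov's inequality, with probability at least $1/2$ we have $\|u\|\le3\sqrt\rho$, $\|\eta\|\le12\sqrt\rho$ and $\|\bar Be\|\le6\sqrt M$. On this event (14) gives $X=X'+X''$ with $\|X'\|_\infty\le1$ and $\|X''\|\le C\sqrt k$. Also $\|v\|\le C\sqrt{M\rho}\le M$.

Cover the possible values of $X''$ and of $\bar B\eta$ by the dual Sudakov inequality. Cover those of $v$ by a Euclidean $1$-net in $V$ of size at most $(3M)^{\dim V}$. It follows that, with probability at least $1/2$, the vector $\bar Be$ lies in a fixed union of at most $\exp(C\rho L)$ cubes of radius $4$.

(ii) Let $\pi$ be the orthogonal projection onto a subspace of $\mathbb R^N$ of dimension less than $64n/L$. Since $\sum_j\|\pi y_j\|^2\le\operatorname{rank}\pi$, some $j\in\mathcal B$ has $\|\pi y_j\|<8/\sqrt L$. For this $j$,

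$$\|(I-\pi)\bar B_j\|\ge|\langle\bar B_j,y_j-\pi y_j\rangle|\ge16/\sqrt L.$$

We can thus select successively at least $64n/L$ rows, each at distance at least $16/\sqrt L$ from the span of its predecessors.

Given the previously selected coordinates of $\bar Be$, the next one is Gaussian with standard deviation at least $16/\sqrt L$. It falls in a prescribed interval of length $8$ with probability at most $\mathbb P(|\xi|\le\sqrt L/4)$, where $\xi$ is standard normal. For $M\ge M_0$ this is at most $1-M^{-1/16}$. So every cube of radius $4$ has probability at most $\exp(-64nM^{-1/16}/L)$.

Comparing (i) and (ii) gives $n\le C\rho L^2M^{1/16}\le CM^{19/48}L^3$. Together with Lemma 4, this proves the claim for $M\ge M_0$. □

Let $\bar Q=K^*\bar PK$, which is symmetric positive semidefinite by Lemma 3. Let $W_i=\max\{w_i,w_{m+i}\}$.

**Lemma 6** *Let $\mathcal E$ be a set of at most $tm/L$ pairs that contains every pair with an irregular coordinate. Then some pair $i\notin\mathcal E$ satisfies*

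$$\langle b_i,\bar Qb_i\rangle\le272\,t\,W_i/\sqrt L.\tag{17}$$

**Proof:** Let $Z$ be the projection onto the coordinates of the pairs outside $\mathcal E$, and let $\sum'$ denote summation over these coordinates. By Lemma 2(iii),

$$\sum_{i\notin\mathcal E}\langle b_i,\bar Qb_i\rangle\le2\operatorname{tr}(Z\bar QZT)=2{\sum_j}'\big\langle\bar PK\delta_j,\ 2t\,y_j-K(I-Z)T\delta_j\big\rangle.$$

For each $j$ in the last sum, Lemma 2(ii) gives $\|(I-Z)T\delta_j\|\le2\sqrt{t|\mathcal E|/m}\le2t/\sqrt L$. By (15) and (16), the right side is at most

$$\frac{2(64+4)t}{\sqrt L}{\sum_j}'w_j\le\frac{272\,t}{\sqrt L}\sum_{i\notin\mathcal E}W_i.$$

Hence (17) holds for at least one $i\notin\mathcal E$. □

The weights of the discarded coordinates do not enter this estimate. For this reason the penalties may differ arbitrarily in size.

### 3.3 The lower bound and its sharpness

We now flip the signs of several pairs, one at a time, as in Assouad's method [16, Chapter 2]. The resulting signals need not be hard to distinguish statistically. It is inequality (10) that prevents the minimizer of (5) from distinguishing them.

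**Theorem 7** *Under Assumption 1, for every symmetric positive definite $P$ and all convex $\varphi_j:\mathbb R\to\mathbb R$, every measurable choice $\hat f$ of a minimizer of (5) satisfies*

$$\mathcal R(\hat f)\ge c\,t^{-2}\sigma^2k\log M.$$

**Proof:** By rescaling $f$, $g$ and the penalties we may take $\sigma=1$. We may also assume (12), since otherwise there is nothing to prove.

Discard the pairs that have an irregular coordinate, and the pairs with $\|\Gamma Kb_i\|>1/(10k\tau)$. By Lemma 5 and (13), their number is at most

$$\sqrt M+100k^2\tau^2\rho\le\sqrt M+k^3L^2t^{-4}\le t\,(M^{2/3}+M^{5/6}L^2).$$

This stays below $tm/L$ after $k$ further pairs are added. Applying Lemma 6 repeatedly, we obtain a set $\mathcal I$ of $\lfloor k/2\rfloor$ pairs that were not discarded and that satisfy (17).

For $i\in\mathcal I$, let $j(i)$ be a coordinate of the pair with $w_{j(i)}=W_i$. Let $v_i=\pm\sqrt2\,b_i$, with the sign chosen so that its entry at $j(i)$ equals one. Choose $x_i$ such that

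$$\varphi_{j(i)}'(x_i+\tau/2)-\varphi_{j(i)}'(x_i-\tau/2)\ge W_i/2.$$

Put $z_i=\tau(I-\Gamma)Kv_i$. By (11) and (17),

$$\|z_i\|_P^2\le544\,\tau^2tW_i/\sqrt L\le0.46\,\tau W_i.\tag{18}$$

Let $f^\circ=\sum_{i\in\mathcal I}x_i\delta_{j(i)}$. For $\varepsilon\in\{\pm1\}^{\mathcal I}$ define

$$f_\varepsilon=f^\circ+\tau\sum_i\varepsilon_iv_i,\qquad g_\varepsilon=Kf^\circ+\sum_i\varepsilon_iz_i+e.$$

Each $f_\varepsilon$ is $k$-sparse. Say that the pair $i$ is *missed* at $(\varepsilon,g)$ if $\hat f(g)$ and $f_\varepsilon$ differ by at least $\tau/2$ in coordinate $j(i)$. Let $\Xi_\varepsilon(g)\in[0,1]$ be the fraction of the pairs in $\mathcal I$ that are missed.

Fix $e$. Let $\varepsilon$ and $\varepsilon'$ differ only at $i$, with $\varepsilon_i=1$. We claim that $i$ is missed at $(\varepsilon,g_\varepsilon)$ or at $(\varepsilon',g_{\varepsilon'})$. Otherwise

$$\hat f_{j(i)}(g_\varepsilon)>x_i+\tau/2,\qquad\hat f_{j(i)}(g_{\varepsilon'})<x_i-\tau/2.$$

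Since $g_\varepsilon-g_{\varepsilon'}=2z_i$, inequality (10) then gives $\tau W_i/2\le\|z_i\|_P^2$. If $W_i>0$, this contradicts (18). If $W_i=0$, then $z_i=0$ and the two outputs coincide, which is again a contradiction.

Thus, for every $e$, the average of $\Xi_\varepsilon(g_\varepsilon)$ over $\varepsilon$ is at least $1/2$. Choose $\varepsilon$ with $\mathbb E\,\Xi_\varepsilon(g_\varepsilon)\ge1/2$. The true data $Kf_\varepsilon+e$ differ from $g_\varepsilon$ by the deterministic vector $\tau\sum_i\varepsilon_i\Gamma Kv_i$, whose norm is at most $1/10$. By Pinsker's inequality, the two Gaussian laws are within $1/20$ in total variation. Hence $\mathbb E\,\Xi_\varepsilon(Kf_\varepsilon+e)\ge1/4$, and

$$\mathcal R(\hat f)\ge\frac14\Big\lfloor\frac k2\Big\rfloor\frac{\tau^2}4\ge\frac{k\tau^2}{48}.\qquad\square$$

Together with Theorem 1, the next statement proves (6).

**Theorem 8** *Let $\Lambda=\min\{\kappa,1/\gamma\}\ge4$ and $k\ge2$, and let $M\ge\max\{M_0,(k\Lambda)^6\}$ be even. There are a periodic blur $A$ with a nonnegative kernel of sum one and an orthogonal matrix $D$ such that $K=AD^T$ belongs to $\mathcal K(\kappa,\gamma)$ and has the following properties.*

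*(i) For every symmetric positive definite $P$ and all convex $\varphi_j:\mathbb R\to\mathbb R$, the minimizer of (5) has risk at least $c\Lambda^2\sigma^2k\log M$.*

*(ii) Least squares over all $k$-sparse vectors has risk at most $C\Lambda\sigma^2k\log M$.*

**Proof:** Take $t=2/\Lambda$. Let $D^T$ map $\tilde a_i$ to $a_i$ and $\tilde b_i$ to $b_i$. With indices modulo $M$, let

$$(Ax)_j=\tfrac12(1+\Lambda^{-1})\,x_j+\tfrac12(1-\Lambda^{-1})\,x_{j+m}.$$

Then $Aa_i=a_i$ and $Ab_i=b_i/\Lambda$, so

$$\|Kx\|^2=\|\Pi x\|^2+\Lambda^{-2}\|\Pi^\perp x\|^2.$$

Assumption 1 holds, and (i) follows from Theorem 7. The singular values of $K$ are $1$ and $1/\Lambda\ge1/\kappa$. On the cone in (7), Lemma 2(i) gives

$$\|Kh\|^2\ge(t-64k/\sqrt m)\|h\|^2\ge\|h\|^2/\Lambda.$$

Therefore $K\in\mathcal K(\kappa,\gamma)$.

Part (ii) is standard [15]. The error $h$ is $2k$-sparse, so $\|h\|^2\le\Lambda\|Kh\|^2$. Also $\|Kh\|^2\le2\langle e,Kh\rangle$. Hence $\|Kh\|^2\le4\max_\pi\|\pi e\|^2$, where $\pi$ runs over the orthogonal projections onto spans of $2k$ columns of $K$. There are at most $M^{2k}$ of these, so the maximum has expectation at most $C\sigma^2kL$. □

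Theorem 7 also applies to redundant systems. The $m\times2m$ matrix $D^T$ with rows $\tilde a_i^*$ is the synthesis operator of a tight frame, and $D^T\Pi^\perp=0$. For this frame, the lower bound on the coefficient error holds for $K=AD^T$ with *every* blur $A$ of norm at most one.

## 4 Nonstationary Methods

Section 3 concerns minimizers whose parameters do not depend on the data. We now consider all iterates of (2) and (3). We compare them with

$$f^n=\mathbf S_\mu\big(f^{n-1}+K^*(KK^*)^{-1/2}(g-Kf^{n-1})\big),\qquad\mu=4\sigma\sqrt L.\tag{19}$$

Fractional powers of $KK^*$ in the data term are familiar from linear regularization [8]. Our example uses many diagonal entries that carry only noise in order to force a large threshold, a device that also appears in [14].

In this section $K$ is symmetric positive definite with $\|K\|\le1$, and the parameters satisfy the following condition.

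**Assumption 2** *We have $\mu\ge0$ and $f^0=z^0=0$. For (2), the sequence $\alpha_n$ is positive and nonincreasing. For (3), it is positive and has the form (4).*

### 4.1 The effective filter

Let $\lambda_l(s)=s^2/(s^2+\alpha_l)$. Put $\psi_n=\lambda_n$ for (2), and $\psi_n=\sum_{l\le n}\lambda_l$ for (3). In both cases $\psi_n(s)$ is nondecreasing in $n$ and in $s$.

If $f^0,\dots,f^{l-1}$ vanish on a diagonal block of $K$, then the argument of $\mathbf S_\mu$ on that block at step $l$ is $\psi_l(K)K^{-1}g$. Hence, on any diagonal block,

$$\max_{l\le n}\|\psi_l(K)K^{-1}g\|_\infty\le\mu\quad\Longrightarrow\quad f^n=0.\tag{20}$$

**Lemma 9** *Suppose that $K\delta_j=s\delta_j$. Put $y=|g_j|/s$, $x_l=|f_j^l|$ and $\Delta_l=\lambda_l(s)(y-x_{l-1})$. Then $0=x_0\le x_1\le\dots\le y$, and*

$$x_n\ge\frac{\psi_n(s)\,y-\mu}{1+\psi_n(s)}.\tag{21}$$

*Moreover, $x_n$ is a nondecreasing function of $\Delta_1,\dots,\Delta_n$, and this function does not depend on $j$.*

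**Proof:** By symmetry we may take $g_j\ge0$. By induction, $0\le x_l\le y$ and the two recursions are

$$x_l=(x_{l-1}+\Delta_l-\mu)_+\quad\text{and}\quad x_l=(\Delta_1+\dots+\Delta_l-\mu)_+.$$

This proves the last assertion. The second sequence is nondecreasing because $\Delta_l\ge0$. The first is nondecreasing because $\lambda_l(s)$ is nondecreasing in $l$ and $(x+\lambda(y-x)-\mu)_+$ is nondecreasing in $x\in[0,y]$ and $\lambda\in[0,1]$. In both cases $x_n\ge\psi_n(s)(y-x_n)-\mu$, which gives (21). □

**Lemma 10** *Let $J\ge2$ be an integer. If $2^{-J}\le s\le1$ and $\alpha_n\le s^2$, then $\psi_n(1)\le12J\psi_n(s)$.*

**Proof:** For (2) we have $\psi_n(s)\ge1/2$ and $\psi_n(1)\le1$.

For (3), put $\theta_l=\alpha_0q^{l-1}$, and let $n_0$ be the number of $l\le n$ with $\theta_l\le2s^2$. These indices have $\alpha_l\le3s^2$, so $\psi_n(s)\ge n_0/4$.

Let $i\ge1$, and suppose that $d\ge1$ of the numbers $\theta_1,\dots,\theta_n$ lie in $(2^is^2,2^{i+1}s^2]$. Then $q^{1-d}<2$, so the last $d$ terms are at most $2\theta_n\le2s^2$. Thus $d\le n_0$. Each index in this interval contributes at most $\min\{1,2^{2J-i}\}$ to $\psi_n(1)$. Summing over $i$ gives $\psi_n(1)\le(2J+2)n_0\le12J\psi_n(s)$. □

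### 4.2 An example that defeats every choice of the parameters

**Theorem 11** *Let $\kappa\ge8$ be a power of $8$, let $k\ge3$, and let $M\ge\max\{M_0,(k\kappa)^{14}\}$. There are a symmetric positive definite $K$, of norm one and condition number $\kappa$, and a $k$-sparse $f$ such that the following both hold with probability at least $0.9$.*

*(i) Simultaneously for all parameters satisfying Assumption 2 and all $n$, the iterates of (2) and (3) satisfy*

$$\|f^n-f\|^2\ge c\,\frac{\kappa^2}{\log^2\kappa}\,\sigma^2k\log M.$$

*(ii) The iteration (19) converges, and its limit satisfies*

$$\|\hat f-f\|^2\le320\,\kappa^{4/3}\sigma^2k\log M.$$

**Proof:** Take $\sigma=1$, and put

$$J=\log_2\kappa,\qquad\beta=\kappa^{-2/3},\qquad m=(32k/\beta)^2,\qquad k'=\lfloor k/3\rfloor,\qquad\tau=\frac{\kappa\sqrt L}{125J}.$$

Let $\Pi$ be the $2m\times2m$ projection (9) with $t=\beta$. The first diagonal block of $K$ is $K_0=\Pi+\kappa^{-1}\Pi^\perp$. The rest of $K$ is diagonal, with entries divided as evenly as possible among the *levels* $1,2^{-1},\dots,2^{-J}$. Note that $\beta$ is a level.

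Let $v=\sqrt2\sum_{i\le k'}b_i$ in the first block, and let $S$ be a set of $k'$ coordinates of level $\beta$. Define

$$f=\tau v+\tau\sum_{j\in S}\delta_j.$$

Since $\Pi v=\beta v+\sqrt{2\beta(1-\beta)}\sum_{i\le k'}a_i$, we have $\|\Pi v\|_\infty\le2\beta$.

Consider the following events.

(a) For $j\in S$ we have $|e_j|\le0.6\sqrt L$. On the first block, all entries of $e$, $\Pi e$ and $\Pi^\perp e$ have modulus at most $0.6\sqrt L$.

(b) Each level has at least $M^{0.4}$ coordinates outside $S$ with $|e_j|\ge\sqrt L$. We call these coordinates *noisy*.

(c) $\|e\|_\infty\le2\sqrt L$.

Event (a) involves at most $CM^{1/7}$ Gaussian variables, each of which violates its bound with probability at most $M^{-0.18}$. Each of the $J+1\le L$ counts in (b) is binomial with mean at least $M^{0.45}$, so Chebyshev's inequality applies. Event (c) fails with probability at most $1/M$. Thus all three hold with probability at least $0.9$ when $M\ge M_0$. The rest of the argument is deterministic.

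For (i), fix the parameters and $n\ge1$; the case $n=0$ is trivial. Write $\psi=\psi_n$, and let $R$ be the maximum of $\psi(s)/s$ over the levels. We show that $\|f^n-f\|^2\ge k'\tau^2/4$. We use that $\tau^2\le\kappa^2L/400$ and $M^{0.4}\ge k\kappa^2$.

*Case 1: $\alpha_n\ge1$.* Then $\lambda_l(\beta)\le2\beta^2\lambda_l(1)$ for $l\le n$. At a coordinate in $S$, the increments of Lemma 9 satisfy

$$\Delta_l\le2\beta^2\lambda_l(1)\big(\tau+0.6\sqrt L/\beta\big)\le\tfrac12\lambda_l(1)\sqrt L,$$

because $\beta\le1/4$. At a noisy coordinate of level $1$, either $x_n>\sqrt L/2$, or $\Delta_l\ge\frac12\lambda_l(1)\sqrt L$ for all $l\le n$.

Suppose that $|f_j^n|\ge\tau/2$ for some $j\in S$. By Lemma 9, $f^n$ then has modulus at least $\frac12\min\{\tau,\sqrt L\}$ at every noisy coordinate of level $1$. These coordinates contribute at least $k\tau^2/4$ to the squared error. If there is no such $j$, then $S$ contributes at least $k'\tau^2/4$.

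*Case 2: $\alpha_n<1$ and $\mu<0.8R\sqrt L$.* Here $R\ge\psi(1)\ge1/2$. Let $s$ be a level at which $R$ is attained. At its noisy coordinates, $y\ge\sqrt L$ and $\psi(s)y\ge R\sqrt L$. By (21),

$$x_n\ge\frac{0.2\,\psi(s)y}{1+\psi(s)}\ge0.1\min\{y,\psi(s)y\}\ge\frac{\sqrt L}{20}.$$

The squared error is at least $M^{0.4}L/400\ge k\tau^2$.

*Case 3: $\alpha_n<1$ and $\mu\ge0.8R\sqrt L$.* Let $l\le n$. On the first block,

$$\psi_l(K)K^{-1}e=r_1\Pi e+r_2\Pi^\perp e,\qquad r_1,r_2\in[0,R].$$

The modulus of each entry is convex in $(r_1,r_2)$. Checking the corners and using (a), we see that it is at most $0.6R\sqrt L$. The same bound holds on $S$.

Let $s$ be the smallest level with $s^2\ge\alpha_n$. If $s>\sqrt\beta$, then $s^2<4\alpha_l$ for $l\le n$, so $\lambda_l(\beta)\le5\beta^2\lambda_l(s)/s^2$. Hence

$$\tau\psi_l(\beta)\le5\tau\beta^2R/s\le5\tau R/\kappa\le0.2R\sqrt L.$$

By (20), $f^n$ vanishes on $S$.

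If $s\le\sqrt\beta$, Lemma 10 gives $\psi(1)\le12JR\sqrt\beta$. Hence

$$\tau\|\psi_l(K_0)v\|_\infty\le\tau\big(\psi(1/\kappa)+2\beta\psi(1)\big)\le25J\tau R/\kappa=0.2R\sqrt L.$$

By (20), $f^n$ vanishes on the first block. In either subcase the squared error is at least $k'\tau^2$. This proves (i).

For (ii), the map in (19) is $x\mapsto\mathbf S_\mu(x+g-Kx)$, a contraction with ratio $1-1/\kappa$. The error $h$ of its fixed point satisfies $Kh=e-p$ with $p\in\mu\,\partial\|\hat f\|_1$. On a diagonal block where $f$ has $k_0$ nonzero entries, (8) and (c) give

$$\langle h,Kh\rangle+\tfrac\mu2\|h\|_1\le2\mu\sqrt{k_0}\,\|h\|.$$

Thus $h$ vanishes outside $S$ and the first block. On $S$ we get $\|h\|\le2\mu\sqrt k/\beta$. On the first block we get $\|h\|_1\le4\sqrt k\|h\|$, so Lemma 2(i) yields

$$\langle h,K_0h\rangle\ge\|\Pi h\|^2\ge\tfrac12\beta\|h\|^2,$$

and therefore $\|h\|\le4\mu\sqrt k/\beta$ there. The total squared error is at most $20\mu^2k/\beta^2=320\kappa^{4/3}kL$. □

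Part (i) holds on a single event. It therefore covers the discrepancy principle, any other stopping rule, and parameters tuned with knowledge of the true solution. It includes ITTA and MLBA with their optimal $\alpha$. On this example, (19) gains at least $\frac{20}{3}\log_{10}\kappa-O(\log\log\kappa)$ decibels over all four methods.

## 5 Conclusions

For sparse vectors in white noise and polynomially large dimension, the worst-case error over $\mathcal K(\kappa,\gamma)$ cannot be improved in order beyond the better of the two endpoints of iterated Tikhonov thresholding. This holds for every quadratic data term and every separable convex penalty fixed independently of the data. To remove the remaining factor $\Lambda$, a method must leave this class. On individual problems the situation is different: the Tikhonov preconditioners, stationary or geometric, can lose a power of the condition number even when optimally tuned.

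Both examples are constructed for the purpose, and the constants are large. They make no assertion about the B-spline framelets and test images of [9]. We do not know whether the exponent $2/3$ of the gap in Theorem 11 is the largest possible, or whether the lower bound of Theorem 8 extends to early-stopped Bregman iterations with arbitrary preconditioners.

## References

[1] P. C. Bellec, *The noise barrier and the large signal bias of the Lasso and other convex estimators*, arXiv:1804.01230.

[2] P. C. Bellec, G. Lecué, and A. B. Tsybakov, *Slope meets Lasso: improved oracle bounds and optimality*, Ann. Statist., 46 (2018), pp. 3603–3642.

[3] D. Bianchi and A. Buccini, *Generalized structure preserving preconditioners for frame-based image deblurring*, arXiv:2002.01429.

[4] P. J. Bickel, Y. Ritov, and A. B. Tsybakov, *Simultaneous analysis of Lasso and Dantzig selector*, Ann. Statist., 37 (2009), pp. 1705–1732.

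[5] J. F. Cai, S. Osher, and Z. Shen, *Linearized Bregman iterations for frame-based image deblurring*, SIAM J. Imaging Sci., 2 (2009), pp. 226–252.

[6] Y. Cai, M. Donatelli, D. Bianchi, and T.-Z. Huang, *Regularization preconditioners for frame-based image deblurring with reduced boundary artifacts*, arXiv:1504.07234.

[7] I. Daubechies, M. Defrise, and C. De Mol, *An iterative thresholding algorithm for linear inverse problems with a sparsity constraint*, Comm. Pure Appl. Math., 57 (2004), pp. 1413–1457.

[8] M. E. Hochstenbach and L. Reichel, *Fractional Tikhonov regularization for linear discrete ill-posed problems*, BIT, 51 (2011), pp. 197–215.

[9] J. Huang, M. Donatelli, and R. Chan, *Nonstationary iterated thresholding algorithms for image deblurring*, Inverse Probl. Imaging, 7 (2013), pp. 717–736.

[10] J. Jia and K. Rohe, *Preconditioning to comply with the irrepresentable condition*, arXiv:1208.5584.

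[11] Q. Jin and X. Lu, *A fast nonstationary iterative method with convex penalty for inverse problems in Hilbert spaces*, arXiv:1402.6544.

[12] J. Kelner, F. Koehler, R. Meka, and D. Rohatgi, *On the power of preconditioning in sparse linear regression*, arXiv:2106.09207.

[13] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, Berlin, 1991.

[14] R. Pathak and C. Ma, *On the design-dependent suboptimality of the Lasso*, arXiv:2402.00382.

[15] G. Raskutti, M. J. Wainwright, and B. Yu, *Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls*, IEEE Trans. Inform. Theory, 57 (2011), pp. 6976–6994.

[16] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, New York, 2009.

[17] F. L. Wauthier, N. Jojic, and M. I. Jordan, *A comparative framework for preconditioned Lasso algorithms*, Advances in Neural Information Processing Systems, 26 (2013).

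[18] Y. Zhang, M. J. Wainwright, and M. I. Jordan, *Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators*, Electron. J. Stat., 11 (2017), pp. 752–799.
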